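\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Polynomial-Time Local Optimization for Tropical Linearly Factorized Programming of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical linearly factorized programming minimizes a product of $p$ tropical linear forms, divided by a monomial of the same total degree $D$, over a tropical cone. Nishida gave a pseudo-polynomial algorithm for finding a local optimum of a non-degenerate instance and left the degenerate case open.

For every fixed $p$, we find a local optimum of an arbitrary instance by solving a number of mean-payoff games that is polynomial in $D$ and in the bit length of the input. With the recent polynomial algorithms for these games, this gives a strongly polynomial algorithm for bounded degree, and also for two factors with arbitrary exponents. For non-degenerate instances with arbitrary $p$, we reduce the cost of a pivot from $O(r)$ to $O(\sqrt r\log r)$ amortized, where $r$ is the number of finite coefficients. The restrictions on $p$ and $D$ are necessary under standard assumptions. The problem is PLS-complete for three factors with binary exponents. For unbounded $p$ and polynomially bounded $D$, it is NP-hard in general and PLS-complete for non-degenerate instances.
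\end{abstract}

\section{Introduction}

In the tropical semiring $\mathbb{R}_{\max}=\mathbb{R}\cup\{-\infty\}$, the operations $\oplus$, $\otimes$ and $\oslash$ stand for $\max$, $+$ and $-$. Solving a system of tropical linear inequalities is equivalent to solving a mean-payoff game~\cite{AGG}. Pseudo-polynomial algorithms for these games have long been available~\cite{Brim}. A strongly polynomial one was obtained by OpenAI in 2026; see Comin~\cite{Comin} for an account and a self-contained proof.

Nishida~\cite{Nishida} introduced tropical linearly factorized programming (TLFacP), the problem
\begin{alignat}{2}
&\text{minimize}&\quad& f(x):=(C\otimes x)^{\otimes\mu^+}\oslash x^{\otimes\mu^-}
=\sum_{k=1}^p\mu_k^+\max_j(c_{k,j}+x_j)-\sum_{j=1}^n\mu_j^-x_j,\label{eq:obj}\\
&\text{subject to}&\quad& A^+\otimes x\ge A^-\otimes x,\label{eq:con}
\end{alignat}
where $A^\pm\in\mathbb{R}_{\max}^{m\times n}$, $C\in\mathbb{R}_{\max}^{p\times n}$, and the exponents are nonnegative integers with $\sum_k\mu_k^+=\sum_j\mu_j^-=:D$. It contains both tropical linear programming and the dual of the transportation problem. Let $r$ be the number of finite entries of $A^+$, $A^-$ and $C$. Unless stated otherwise, these entries are integers of absolute value at most $M$, where $M\ge1$.

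Global optimization is NP-hard~\cite{Nishida}. The main result of~\cite{Nishida} is that a local optimum can be found in
\begin{equation}\label{eq:old}
O((m+n)\,rMD)
\end{equation}
time if the instance is \emph{non-degenerate}. This means that no square submatrix of $Q:=\binom{C}{A^+\oplus A^-}$ has two optimal assignments of finite weight. An effective algorithm for degenerate instances is posed there as an open problem. A faster game solver does not by itself improve~\eqref{eq:old}, because it only supplies the starting point of a descent with up to $O(nMD)$ steps.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) removes the non-degeneracy assumption and replaces $M$ by a power of its logarithm. With $L:=\log_2(2nM)$ and an absolute constant $c$, a local optimum of any instance with $p\ge2$ is found by
\[
O\bigl(pnL^2\,(c\,pDL)^{p-2}\bigr)
\]
feasibility tests for tropical linear systems. For fixed $D$, the case singled out in~\cite{Nishida}, the algorithm therefore runs in polynomial instead of pseudo-polynomial time, and it can be made strongly polynomial (Corollary~\ref{cor:strong}). The same holds for $p\le2$ with arbitrary $D$. The degrees of the known polynomial bounds for games are very large, so we also give an elementary $O(2^p(m+n)rMD)$ algorithm for all instances (Proposition~\ref{prop:2p}).

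For non-degenerate instances with arbitrary $p$, Theorem~\ref{thm:pivot} improves~\eqref{eq:old} to
\[
O\bigl((m+n)\,rM+nMD\sqrt r\log r\bigr).
\]
This bound is still pseudo-polynomial. The following results show that the polynomial bound cannot be extended unless $\mathrm{P}=\mathrm{NP}$ or $\mathrm{FP}=\mathrm{PLS}$. Finding a local optimum is
\begin{enumerate}
\item NP-hard when $p$ is unbounded, even if $M=1$ and $D=2p$ (Theorem~\ref{thm:np});
\item PLS-complete when $p=3$ and $D$ is given in binary (Theorem~\ref{thm:three});
\item PLS-complete for non-degenerate instances, even if $D$ is given in unary (Theorem~\ref{thm:pls}).
\end{enumerate}
Thus, under these assumptions, the question of~\cite{Nishida} on degenerate instances has a positive answer for bounded $p$ and a negative answer in general.

\subsection{Related Works}

Tropical linear and linear-fractional programs have been solved by bisection~\cite{BA}, by Newton's method on parametric games~\cite{GKS}, and by a simplex method~\cite{ABGJ}. Our algorithm also uses games as a subroutine, but it searches a nonconvex function of $p-1$ parameters.

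The search is a lattice version of the parallel trap of Hollender and Zampetakis~\cite{HZ}, which refines a method of Bubeck and Mikulincer~\cite{BM}. The two parallel cuts and the slowly increasing slope are their ideas. For smooth functions in dimension at least two, their query bounds are powers of the inverse accuracy. We show that TLFacP reduces to an integer-valued function with Lipschitz constant $2D$, for which the cost of a cut does not grow with the scale. The faster pivot uses Euler tours~\cite{Tarjan} and top trees~\cite{AHLT}, and follows the idea of Eppstein's $O(\sqrt r)$ network simplex pivots~\cite{Eppstein}.

The class PLS was introduced in~\cite{JPY}. Ahmadi and Zhang~\cite{AZ} proved an analogue of our first hardness result for quadratic programs. Our PLS reductions borrow several devices: planar embeddings of local search~\cite{HY,HZ}, monotone computation on a slice~\cite{Berkowitz}, lexicographically ordered witnesses~\cite{BK}, and the use of many shifted copies of a gadget~\cite{DGP}.

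\subsection{Organization}

Section 2 fixes the conventions. Section 3 reduces TLFacP to a lattice problem and proves NP-hardness. Section 4 gives the main algorithm and treats three factors. Section 5 deals with non-degenerate instances, and Section 6 concludes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\chi_J$ for the indicator vector of $J$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. We assume that $D\ge1$ and that every row and column of $Q$ has a finite entry, so $m,n,p\le r$.

\subsection{Tropical Linear Systems}

As in~\cite{Nishida}, a feasible solution must have $x_j$ finite whenever $\mu_j^->0$. It is a \emph{local optimum} if no sufficiently close feasible solution with the same support has a smaller objective value. To \emph{solve} an instance is to return a local optimum, or to report correctly that the instance is infeasible or unbounded below.

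We use three known results.
\begin{itemize}
\item The indices that are finite in some solution of~\eqref{eq:con} are the winning positions of a mean-payoff game with $O(r)$ edges, whose weights are given by the entries of $A^\pm$~\cite{AGG}.
\item This index set, and an integer solution having it as its support, can be found in $O((m+n)rM)$ time~\cite{Brim}.
\item The values of a mean-payoff game with integer weights can be computed in strongly polynomial time~\cite[Theorem~1]{Comin}.
\end{itemize}
A \emph{feasibility test} decides whether a tropical linear system has a solution with all entries finite. It therefore takes polynomial time.

Our algorithms begin with the following preprocessing. Compute the index set above. If it misses some $j$ with $\mu_j^->0$, the instance is infeasible. Otherwise delete the other columns, and delete the rows of $C$ with $\mu_k^+=0$. If a remaining row of $C$ has no finite entry, then $f=-\infty$. In all other cases, the set $S\subset\mathbb{R}^n$ of finite solutions is nonempty and $\mu^+\ge\one$, so $p\le D$. Note that $S$ is closed under $\oplus$, and that $S$ and $f$ are invariant under adding multiples of $\one$.

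The next lemma is an integer form of~\cite[Theorem~4.1]{Nishida}.

\begin{lemma}\label{lem:round}
If $x\in S\cap\mathbb{Z}^n$ is not a local optimum, then $x+\chi_J\in S$ and $f(x+\chi_J)\le f(x)-1$ for some $J\subset[n]$.
\end{lemma}

\begin{proof}
Take $x'\in S$ with $f(x')<f(x)$ and $\|x'-x\|<1/2$. After adding a multiple of $\one$, we have $x'-x\in[0,1)^n$. The map $\alpha\mapsto\lfloor\alpha+\tau\rfloor$ commutes with $\max$ and with the addition of integers, and its mean over $\tau\in[0,1)$ is $\alpha$. Hence $\lfloor x'+\tau\one\rfloor\in S$ and $f(x')=\int_0^1f(\lfloor x'+\tau\one\rfloor)\,d\tau$. One of these rounded points is as required.
\end{proof}

\subsection{Local Search and Min-Max Circuits}

Identify the words in $\{0,1\}^b$, where $b\ge2$, with $0,\dots,2^b-1$, writing the most significant bit first. An instance of \textsc{Iter} is a Boolean circuit $\sigma:\{0,1\}^b\to\{0,1\}^b$ such that $P:=\{v:\sigma(v)>v\}$ contains $0$. The task is to find $v\in P$ with $\sigma(v)\notin P$. This problem is PLS-complete~\cite{Morioka}; given such a $v$, either $v$ or $\sigma(v)$ solves the version stated in~\cite[Definition~2.2]{HZ}.

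A \emph{min-max circuit} consists of real inputs and a sequence of gates. A gate has the form $g=h+a$ with $a\in\mathbb{Z}$, or $g=\min(h,h')$, or $g=\max(h,h')$, where $h\ne h'$ are inputs or earlier gates. A node can be duplicated by a gate $h+0$. Giving each node a variable, we obtain the tropical linear \emph{gate constraints}
\begin{equation}\label{eq:gates}
g\le h+a;\qquad g\le h\ \text{ and }\ g\le h';\qquad g\le\max(h,h').
\end{equation}
A gate variable occurs on the smaller side only in its own constraints. So if the objective function is strictly decreasing in every gate variable, then at a local optimum every gate variable equals its upper bound, and hence the true value of the gate.

We also use De Morgan's laws in the following form. A Boolean circuit can be turned into a monotone circuit of proportional size whose arguments are the original bits and their negations.

\section{Basic Results on Local Optima}

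\subsection{Bounding the Range}

A nonempty proper subset $J\subset[n]$ is a \emph{gap set} of $x$ if its gap $\min_{j\in J}x_j-\max_{j\notin J}x_j$ exceeds $2M$. The gap sets are found by sorting $x$. Let $\mu(J)$ be the sum of $\mu_k^+$ over the rows of $C$ that have a finite entry in $J$, minus $\sum_{j\in J}\mu_j^-$. If $J$ is a gap set of $x\in S$, then
\begin{equation}\label{eq:gap}
x+\delta\chi_J\in S\quad\text{and}\quad f(x+\delta\chi_J)=f(x)+\delta\mu(J)
\end{equation}
for every $\delta\in\mathbb{R}$ that leaves a gap of at least $2M$. Indeed, in each row of $C$ and in each constraint, every term indexed by $J$ is at least as large as every other term. If a row of $A^-$ has a finite entry in $J$, then so does the same row of $A^+$, because $x\in S$; both sides then move by $\delta$.

Put $R:=2nM$ and
\[
S_R:=\{x\in S:|x_j-x_1|\le R\text{ for all }j\}.
\]
Closing all gaps of a point of $S$ to $2M$ shows that $S_R\ne\emptyset$. The new constraints are tropical linear with integer coefficients, so Lemma~\ref{lem:round} also holds for $S_R$.

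\begin{lemma}\label{lem:range}
Let $x$ be a local optimum of $f$ on $S_R$. If some gap set $J$ of $x$ has $\mu(J)<0$, then $f$ is unbounded below on $S$. Otherwise $x$ is a local optimum on $S$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:gap}. For the second, take $x'\in S$ with $\|x'-x\|\le\eta$, where $\eta$ is small. Put $x'':=x'-2\eta\sum_J\chi_J$, the sum being over the gap sets of $x$. By~\eqref{eq:gap}, $x''\in S$ and $f(x'')\le f(x')$.

Suppose that $x_i-x_j=R$. Since $R>2(n-1)M$, some gap set contains $i$ but not $j$, and none contains $j$ but not $i$. Thus $x''_i-x''_j\le R+2\eta-2\eta=R$. The range constraints that are not tight at $x$ also hold at $x''$. Hence $x''\in S_R$, and $f(x')\ge f(x'')\ge f(x)$.
\end{proof}

\subsection{Reduction to a Lattice Problem}

For $y\in\mathbb{Z}^p$, the set $\{x\in S_R:C\otimes x\le y\}$ is nonempty, closed, bounded above, and closed under $\oplus$. It therefore has a greatest element $\xi(y)$. This element is an integer vector, since the set is also closed under rounding up. Define
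\[
\varphi(y):=\sum_{k}\mu_k^+y_k-\sum_j\mu_j^-\xi_j(y).
\]
The map $\xi$ is monotone, and $\xi(y+\one)=\xi(y)+\one$. Hence $\|\xi(y)-\xi(y')\|\le\|y-y'\|$, and
\begin{equation}\label{eq:lip}
\varphi(y)\in\mathbb{Z},\qquad\varphi(y+\one)=\varphi(y),\qquad|\varphi(y)-\varphi(y')|\le2D\|y-y'\|.
\end{equation}
For $x\in S_R\cap\mathbb{Z}^n$ we have $\xi(C\otimes x)\ge x$, and so $\varphi(C\otimes x)\le f(x)$.

For $x\in S_R$, any two entries of $C\otimes x$ differ by at most $B:=2R+2M$. Put
\[
Y:=\{y\in\mathbb{Z}^p:y_p=0,\ \|y\|\le B+1\}.
\]
We call $y\in Y$ a \emph{lattice minimum} if $\varphi(y')\ge\varphi(y)$ for all $y'\in Y$ with $\|y'-y\|=1$.

\begin{proposition}\label{prop:lattice}
If $y$ is a lattice minimum, then $\xi(y)$ is a local optimum on $S_R$. For any $y\in Y$, the vector $\xi(y)$ can be computed by $O(nL)$ feasibility tests on systems with $O(r)$ finite entries of absolute value $O(nM)$.
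\end{proposition}

\begin{proof}
Put $x:=\xi(y)$ and $z:=C\otimes x\le y$. If $z_k<y_k$, then $\xi(y-\chi_{\{k\}})=x$, and hence
\begin{equation}\label{eq:lower}
\varphi(y-\chi_{\{k\}})=\varphi(y)-\mu_k^+<\varphi(y).
\end{equation}
Since $z_k\le z_p+B\le B$, this excludes $y_k=B+1$. Therefore $y-\chi_{\{p\}}+\one\in Y$, and~\eqref{eq:lower} forces $z_p=y_p=0$. It follows that $y_k\ge z_k\ge-B$ for all $k$. Applying~\eqref{eq:lower} to each $k<p$ now gives $z=y$. Thus $\|y\|\le B$ and $f(x)=\varphi(y)$.

Suppose that $x$ is not a local optimum. Take $J$ from Lemma~\ref{lem:round}, and put $y':=C\otimes(x+\chi_J)\in y+\{0,1\}^p$. Then $y'-y'_p\one$ lies in $Y$, within distance $1$ of $y$. Its value is $\varphi(y')\le f(x+\chi_J)<\varphi(y)$, a contradiction.

For the second claim, let $y_*:=\min_ky_k$. A point of $S_R$ with largest entry $y_*-M$ satisfies $C\otimes x\le y$. Conversely, $C\otimes x\le y$ implies that some entry of $x$ is at most $y_*+M$. So $|\xi_j(y)-y_*|\le2R+M$ for all $j$. We find $\xi_j(y)$ by bisection on $\alpha$, testing the system
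\[
x\in S_R,\qquad C\otimes x\le x_0\otimes y,\qquad x_j\ge\alpha\otimes x_0
\]
with one extra variable $x_0$.
\end{proof}

\subsection{NP-hardness}

\begin{theorem}\label{thm:np}
Finding a local optimum is NP-hard, even for feasible instances that are bounded below and have $M=1$ and $D=2p$. Under the strong exponential time hypothesis, it cannot be done for these instances in time $(2-\epsilon)^pr^{O(1)}$ for any $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $I_1,\dots,I_q\subset[p]$ be nonempty, and let $1\le\kappa<p$. The hitting set problem asks whether some set of at most $\kappa$ elements meets every $I_i$. It is NP-hard, and the hypothesis excludes time $(2-\epsilon)^p(p+q)^{O(1)}$~\cite{Cygan}. Consider the instance
\begin{alignat*}{2}
&\text{minimize}&\quad&2(z_1+\dots+z_p)-(2\kappa+1)t-(2p-2\kappa-1)x_0,\\
&\text{subject to}&\quad&z_j\ge x_0\ \ (j\in[p]),\qquad x_0+1\ge t,\qquad\max_{j\in I_i}z_j\ge t\ \ (i\in[q]).
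\end{alignat*}
It is feasible and bounded below. Take a local optimum and normalize it by $x_0=0$. Since $t$ cannot be raised, $t\ge0$. Since no $z_j$ can be lowered, every $z_j$ is $0$ or $t$.

If $t>0$, then $Z:=\{j:z_j=t\}$ is a hitting set. Lowering $t$ together with the $z_j$, $j\in Z$, is feasible, so $2|Z|\le2\kappa+1$, that is, $|Z|\le\kappa$. If $t=0$, then $z=0$, and there is no hitting set $Z$ with $|Z|\le\kappa$. Otherwise, raising $t$ together with the $z_j$, $j\in Z$, would improve the objective value. Thus any local optimum decides the problem.
\end{proof}

\section{Finding Local Optima}

\subsection{Trapping a Lattice Minimum}

\begin{lemma}\label{lem:trap}
Let $Y$ be a box in $\mathbb{Z}^d$, $d\ge1$, with side lengths at most $N\ge1$. Let $\varphi:Y\to\mathbb{Z}$ satisfy $|\varphi(y)-\varphi(y')|\le\Lambda\|y-y'\|$, and put $T:=d(\lfloor\log_{3/2}N\rfloor+1)$. Then a lattice minimum can be found with at most
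\[
1+2T\bigl(1+6(\Lambda+1)(T+1)\bigr)^{d-1}
\]
evaluations of $\varphi$.
\end{lemma}

\begin{proof}
Call $z$ \emph{$\theta$-reachable} from $y$ if $\varphi(z)<\varphi(y)-\theta\|z-y\|$. For $\theta\ge0$, this relation is transitive, and it shrinks as $\theta$ grows. The \emph{wall} of a box $\mathcal{B}\subset Y$ is the set of points of $Y$ at distance exactly $1$ from $\mathcal{B}$. We maintain a box $\mathcal{B}$, a point $y\in\mathcal{B}$ and a number $\theta$ with the following invariant:
\begin{center}
no point of the wall of $\mathcal{B}$ is $\theta$-reachable from $y$.
\end{center}
Initially $\mathcal{B}=Y$, $\theta=0$, and $y$ is arbitrary. While $\mathcal{B}$ has more than one point, we perform the following steps.
\begin{enumerate}
\item Let $[a,a+\ell]$ be a longest side of $\mathcal{B}$, in coordinate $i$. Put
\[
h_1:=a+\lfloor\ell/3\rfloor,\qquad h_2:=a+\ell-\lfloor\ell/3\rfloor,\qquad\eta:=\Bigl\lfloor\frac{\ell}{6(\Lambda+1)(T+1)}\Bigr\rfloor.
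\]
\item In each of the slices $\mathcal{B}\cap\{z_i=h_1\}$ and $\mathcal{B}\cap\{z_i=h_2\}$, evaluate $\varphi$ on the grid of spacing $\eta+1$ that starts at the lowest corner.
\item If some grid point is $\theta$-reachable from $y$, replace $y$ by such a point with the least value.
\item If $y_i\le a+\ell/2$, replace $\mathcal{B}$ by $\mathcal{B}\cap\{z_i<h_2\}$. Otherwise replace it by $\mathcal{B}\cap\{z_i>h_1\}$. Increase $\theta$ by $1/(T+1)$.
\end{enumerate}

We check the invariant, writing $\theta$ for the value before step 4. By transitivity and the choice in step 3, neither a point of the old wall nor a grid point is $\theta$-reachable from the new $y$. A point $w$ of the new wall either belongs to the old wall or lies in the slice along which we cut. In the second case $\|w-y\|\ge\ell/6$, and some grid point $z$ has $\|w-z\|\le\eta$. Provided that $\theta\le1$, we obtain
\begin{align*}
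\varphi(w)&\ge\varphi(z)-\Lambda\eta\ge\varphi(y)-\theta\|z-y\|-\Lambda\eta\\
&\ge\varphi(y)-\theta\|w-y\|-(\Lambda+1)\eta\ge\varphi(y)-\Bigl(\theta+\frac1{T+1}\Bigr)\|w-y\|.
\end{align*}
So the invariant is preserved.

The new side has length $\ell-\lfloor\ell/3\rfloor-1\le2\ell/3$. Hence there are at most $T$ rounds, and $\theta<1$ throughout. At the end $\mathcal{B}=\{y\}$, so every neighbor $w$ of $y$ lies in the wall and satisfies $\varphi(w)>\varphi(y)-1$. As $\varphi$ is integer-valued, $y$ is a lattice minimum. Finally, each grid has at most $(1+\ell/(\eta+1))^{d-1}$ points, and $\ell/(\eta+1)\le6(\Lambda+1)(T+1)$.
\end{proof}

\subsection{The Algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every integer instance with $p\ge2$, degenerate or not, is solved by the preprocessing and
\[
O\bigl(pnL^2(c\,pDL)^{p-2}\bigr)
\]
feasibility tests, with polynomial additional work per test. Each tested system has $O(r)$ finite entries of absolute value $O(nM)$. For $p=1$, $O(nL)$ tests suffice. In particular, for fixed $p$ the running time is polynomial in $r$, $\log M$ and $D$. For $p\le2$ it is polynomial in $r$, $\log M$ and $\log D$.
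\end{theorem}

\begin{proof}
By~\eqref{eq:lip}, Lemma~\ref{lem:trap} applies to $\varphi$ with $d=p-1$, $\Lambda=2D$ and $N=2B+2=O(nM)$. Thus $T=O(pL)$, and we find a lattice minimum $y$ with $O(pL(c\,pDL)^{p-2})$ evaluations. If $p=1$, then $Y$ is a single point. By Proposition~\ref{prop:lattice}, each evaluation takes $O(nL)$ tests, and $\xi(y)$ is a local optimum on $S_R$. Lemma~\ref{lem:range} then shows either that the instance is unbounded or that $\xi(y)$ is a local optimum on $S$. The time bounds follow because a test takes polynomial time.
\end{proof}

\begin{corollary}\label{cor:strong}
Instances with rational entries can be solved in strongly polynomial time if $D$ is fixed or if $p\le2$.
\end{corollary}

\begin{proof}
Let $w\in\mathbb{Q}^r$ list the finite entries. The algorithm of Frank and Tardos~\cite{FT} finds, in strongly polynomial time, a vector $\bar w\in\mathbb{Z}^r$ with $r^{O(1)}$ bits such that $a\cdot w$ and $a\cdot\bar w$ have the same sign for all $a\in\mathbb{Z}^r$ with $\sum_i|a_i|\le2n$. Apply Theorem~\ref{thm:main} to $\bar w$. Now $L=r^{O(1)}$, and $p\le D$ after the preprocessing.

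The \emph{type} of $x$ records its support and the terms that attain the maximum in each row of $C$ and in each constraint, the two sides being taken together. The type determines feasibility and local optimality. The vectors of a given type are defined by weak and strict difference inequalities. Whether such a vector exists depends only on the signs of the sums along simple cycles, and these sums have the form $a\cdot w$ with $\sum_i|a_i|\le2n$. Hence $w$ and $\bar w$ admit the same types, and a shortest path computation gives a vector for $w$ of the type found for $\bar w$.

If unboundedness was certified by a gap set $J$, then every row with a finite entry in $J$ attains its maximum only in $J$. This is a property of the type, so the ray in direction $\chi_J$ is a certificate for $w$ as well.
\end{proof}

The next bound does not rely on the recent algorithms for games. Its dependence on $p$ is essentially optimal by Theorem~\ref{thm:np}.

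\begin{proposition}\label{prop:2p}
Every integer instance can be solved in $O((m+n)rM+2^pnrMD)$ time.
\end{proposition}

\begin{proof}
Obtain $x\in S_R\cap\mathbb{Z}^n$ from~\cite{Brim} by closing gaps, and include the range constraints in $A^\pm$. For $K\subset[p]$, consider the sets $J$ with $x+\chi_J\in S_R$ and $C\otimes(x+\chi_J)\le C\otimes x+\chi_K$. They are closed under union, so there is a largest one, $J_K$.

To compute $J_K$, start from the columns that attain the maximum in no row of $C$ outside $K$. Whenever no remaining column attains $(A^+\otimes x)_i$ in row $i$ of $A^+$, delete all $j$ with $a^-_{i,j}+x_j=(A^+\otimes x)_i$. Each deletion is forced, and the final set satisfies both conditions. With one counter per row, this takes $O(r)$ time.

If $x$ is not a local optimum on $S_R$, take $J$ from Lemma~\ref{lem:round}, and let $K$ be the set of rows of $C$ that increase. Then $J\subset J_K$, and so $f(x+\chi_{J_K})\le f(x+\chi_J)\le f(x)-1$. Thus trying all $K$ either improves $x$ or proves that it is a local optimum on $S_R$. Since $|f|\le(2R+M)D$ on $S_R$, there are $O(nMD)$ improvements. We finish with Lemma~\ref{lem:range}.
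\end{proof}

\subsection{Three Linear Factors}

The number of tests in Theorem~\ref{thm:main} begins to depend on $D$ at $p=3$. We show that this dependence cannot be made polylogarithmic unless $\mathrm{FP}=\mathrm{PLS}$. For $X\in\mathbb{Z}$, let
\[
\langle X\rangle:=\bigl(\lfloor X/4\rfloor,\lfloor(X+1)/4\rfloor,\lfloor(X+2)/4\rfloor,\lfloor(X+3)/4\rfloor\bigr).
\]
This is the unique sorted integer quadruple with sum $X$ whose entries differ by at most $1$. Entrywise minima and maxima of such quadruples correspond to minima and maxima of their sums.

\begin{lemma}\label{lem:slice}
Let $\Psi(s,t)\in\{0,1\}$ be computed by a Boolean circuit for $s,t\in\{0,\dots,2^b-1\}$. One can construct in polynomial time a min-max circuit with inputs $y_1,y_2,y_3$ and the following property. On integer inputs with $s=y_1-y_3$ and $t=y_2-y_3$ in this range, it outputs $\langle X+\Psi(s,t)\rangle$, where $X:=y_1+y_2+2y_3$.
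\end{lemma}

\begin{proof}
For $h\ge2$, the $h$th \emph{fold} sends $(\alpha,\beta)$ to
\[
\bigl(\max(\alpha,\beta)-2^{h-2},\ \min(\alpha,\beta)+2^{h-2}\bigr).
\]
It preserves the sum and replaces the difference $\delta=\alpha-\beta$ by $|\delta|-2^{h-1}$. If $|\delta|\le2^h$, the folds $h,h-1,\dots,2$ thus lead to a pair with $|\delta|\le2$. Either this pair or its image under one more fold with $h=2$ has $|\delta|\le1$. The larger of the minima of these two pairs is $\lfloor(\alpha+\beta)/2\rfloor$, and the smaller of their maxima is $\lceil(\alpha+\beta)/2\rceil$. So a pair can be balanced by $O(h)$ gates.

Given four integers with differences $O(2^b)$, balance the first two and the last two. Then balance the lower entry of each pair with the upper entry of the other. The sums of these two new pairs differ by at most $1$, so all four results differ by at most $1$. Sorting them gives $\langle X'\rangle$, where $X'$ is the sum of the four integers. In particular, we can compute $\langle X\rangle$ and $\langle X+1\rangle$.

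Now apply the folds $b,\dots,2$ to $(y_1,y_3)$. Let $(\alpha,\beta)$ be any pair in this sequence, including the first, and let $\delta$ be its difference. For $k\in\{-1,0,1,2\}$, let $\pi\in\{0,1\}$ indicate whether $\delta\ge k$. The quadruples
\[
(\alpha,\alpha,y_2,y_3+1-k)\qquad\text{and}\qquad(\beta,\beta,y_2,y_3+k)
\]
have sums $X+\delta+1-k$ and $X-\delta+k$. Balancing them and clipping between $\langle X\rangle$ and $\langle X+1\rangle$ gives $\langle X+\pi\rangle$ and $\langle X+1-\pi\rangle$.

The bits $\pi$ determine the last difference and the signs of all the earlier ones, so $s$ can be recovered from them in polynomial time. Treat $t$ in the same way. Then $\Psi$ has a monotone circuit of polynomial size in these bits and their negations. We evaluate it on the quadruples by entrywise minima and maxima.
\end{proof}

\begin{theorem}\label{thm:three}
Solving instances with $p=3$ and binary exponents is PLS-complete.
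\end{theorem}

\begin{proof}
Membership follows from Proposition~\ref{prop:lattice} and Lemma~\ref{lem:range}, since $\varphi$ is computable in polynomial time and each point of $Y$ has at most eight neighbors.

Given an instance of \textsc{Iter}, mark a point $(s,t)\in\{0,\dots,2^b-1\}^2$ if
\[
\text{(a) } s\in P\text{ and }t\le s,\qquad\text{or}\qquad\text{(b) } t\in P\text{ and }t\le s\le\sigma(t).
\]
Put $\Gamma(s,t):=2^{b+1}+(s+t)$ at marked points and $\Gamma(s,t):=2^{b+1}-(s+t)$ elsewhere. The origin is marked, and from an unmarked point any unit step toward the origin increases $\Gamma$. In case (a) with $t<s$, the point $(s,t+1)$ is marked. In case (b) with $s<\sigma(t)$, the point $(s+1,t)$ is marked; this covers case (a) with $t=s$. So if no unit step increases $\Gamma$, then $t\in P$ and $s=\sigma(t)\notin P$, and $t$ solves \textsc{Iter}.

Apply Lemma~\ref{lem:slice} to the binary digits $\Gamma_0,\dots,\Gamma_{b+1}$ of $\Gamma$. Let $G$ be the total number of gates, and let $O_h$ be the sum of the four output variables for $\Gamma_h$. Subject to~\eqref{eq:gates} and $0\le y_k-y_3\le2^b-1$ for $k=1,2$, minimize
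\[
(G+1)\sum_{h=0}^{b+1}2^h\bigl(y_1+y_2+2y_3-O_h\bigr)+\sum_{\text{gates }g}(y_3-g).
\]
This is a feasible TLFacP that is bounded below, with the three factors $y_1,y_2,y_3$. At a local optimum the gates take their true values. With $y_3=0$, the point $(y_1,y_2)$ is therefore a local minimum, on the square, of the function $F$ obtained by substituting these values.

Every gate commutes with the rounding in Lemma~\ref{lem:round}. Hence $F$ is affine on each triangle of the lattice triangulation with edge directions $(1,0)$, $(0,1)$ and $(1,1)$. At lattice points, $F=-(G+1)\Gamma-\sum_gg$. Along an edge, $\sum_gg$ changes by at most $G$, while $\Gamma$ changes by a nonzero integer. So $F$ strictly decreases along every edge in the direction in which $\Gamma$ increases. A local minimum of $F$ is thus a lattice point at which no unit step increases $\Gamma$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not extend to global optima unless $\mathrm{P}=\mathrm{NP}$. Take the circuit of Lemma~\ref{lem:slice} with the same constraints, and minimize $X$ minus the sum of the four outputs. Here $p=3$ and $D=4$, and the minimum is $-1$ if and only if $\Psi$ is satisfiable.
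\end{remark}

\section{Non-degenerate Problems}

\subsection{Faster Pivots}

We recall the descent method of~\cite[Sections 4 and 5]{Nishida}. Deleting $a^-_{i,j}$ when it equals $a^+_{i,j}$ changes neither $S$ nor $Q$, so we assume that this has been done. Let $\mathcal{G}$ be the bipartite graph on the rows and columns of $Q$ with one edge for each finite entry. Its components are treated separately, so assume that it is connected. The \emph{potential} of column $j$ is $x_j$, and that of row $\ell$ is $(Q\otimes x)_\ell$. The \emph{slack} of the edge $(\ell,j)$ is $(Q\otimes x)_\ell-q_{\ell,j}-x_j$.

Give weight $\mu_k^+$ to row $k$ of $C$, weight $0$ to the other rows, and weight $-\mu_j^-$ to column $j$. The weights sum to zero. For a non-degenerate instance, the following facts are proved in~\cite{Nishida}.
\begin{itemize}
\item In $O((m+n)rM)$ time, one either solves the instance or finds $x\in S$ whose edges of zero slack form a spanning tree.
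\item For a tree edge $e$, let $\mathcal{T}(e)$ be the side of $e$ that contains its row. Call $e$ \emph{eligible} unless it comes from $A^+$ and is the only such tree edge at its row. Then $x$ is a local optimum if and only if no eligible edge has $\mathcal{T}(e)$ of negative weight.
\item Given such an edge $e$, a \emph{pivot} finds the edge of least slack from a row outside $\mathcal{T}(e)$ to a column in $\mathcal{T}(e)$. It raises the potentials in $\mathcal{T}(e)$ by this slack and exchanges the two edges. If there is no such edge, the instance is unbounded. The method stops after $O(nMD)$ pivots.
\end{itemize}

\begin{theorem}\label{thm:pivot}
A non-degenerate integer instance can be solved in $O((m+n)rM+nMD\sqrt r\log r)$ time.
\end{theorem}

\begin{proof}
We implement a pivot in $O(\sqrt r\log r)$ amortized time.

\emph{The leaving edge.} A top tree~\cite{AHLT} is a binary hierarchy of \emph{clusters}, which are subtrees that meet the rest of the tree in at most two boundary vertices. Inserting or deleting an edge rebuilds $O(\log r)$ clusters, which are identified in $O(\log r)$ time. For each cluster we store the following values, together with edges that attain the minima:
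\begin{enumerate}
\item the weight of its interior (non-boundary) vertices;
\item the least weight of $\mathcal{T}(e)$ over its eligible edges $e$ that are not on the path between two boundary vertices;
\item for each boundary vertex $a$, the least weight of the interior vertices in $\mathcal{T}(e)$, over the eligible edges $e$ on that path with $a\in\mathcal{T}(e)$.
\end{enumerate}
One side of an edge in item 2 consists of interior vertices, and the two sides have opposite weights. Hence each minimum for a cluster is the least of $O(1)$ minima of its children, shifted by constants that are known from item 1. The root gives a leaving edge if one exists. A pivot changes the eligibility of $O(1)$ edges, so this part takes $O(\log r)$ time.

\emph{The entering edge.} List the $O(r)$ half-edges of $\mathcal{G}$ along an Euler tour of the tree. The half-edges at a vertex are placed together at one visit of that vertex, and both traversals of each tree edge get a marker. Then $\mathcal{T}(e)$ is a cyclic interval $I$ of the list, and an exchange of tree edges consists of $O(1)$ cuts and concatenations~\cite{Tarjan}.

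Divide the list into $O(\sqrt r)$ blocks of length $O(\sqrt r)$. Each half-edge stores the potential of its vertex relative to an offset of its block. For each block $\beta$, keep a balanced search tree on all blocks $\beta'$ in list order. At $\beta'$ it stores the least slack of an edge with its row half in $\beta'$ and its column half in $\beta$. These trees support range minimum, range addition, splitting and concatenation in $O(\log r)$ time.

A pivot first splits $O(1)$ blocks, so that the required cuts fall between blocks. To split a block, we scan its $O(\sqrt r)$ half-edges, build two new search trees, and make $O(1)$ updates in each of the others. One range query for each block of $I$ then gives the entering edge. Raising $I$ and reordering the list take $O(1)$ operations per search tree and per offset. The total is $O(\sqrt r\log r)$. The number of blocks grows by $O(1)$ per pivot, and we rebuild the structure in $O(r)$ time after every $\lceil\sqrt r\rceil$ pivots.
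\end{proof}

\subsection{Local Optima as Flows}

To prove hardness for non-degenerate instances, we need a property of local optima that survives perturbation. Consider a min-max circuit with $G$ gates and inputs $x_0=0,z_1,\dots,z_q$. Constants are gates $x_0+a$. Some gates, called \emph{sources}, have positive integer weights $\omega_g$. Let $\lambda$ be a positive integer such that
\begin{equation}\label{eq:coercive}
\sum_g\omega_g\,g(z)-(\lambda-1)\sum_jz_j\quad\text{is bounded above for }z\ge0.
\end{equation}
A vector $z\ge0$ is \emph{stable} if there is a nonnegative flow, along paths from gates through their arguments to the inputs, with the following properties.
\begin{enumerate}
\item[(F1)] Each source $g$ emits $\omega_g$. In addition, there is \emph{stray} flow of total amount less than $1$.
\item[(F2)] A min or max gate passes flow only to arguments that have the same value as the gate. A max gate passes all of its flow to a single argument.
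\item[(F3)] Each $z_j$ absorbs at most $\lambda$, and exactly $\lambda$ if $z_j>0$.
\end{enumerate}

\begin{lemma}\label{lem:flow}
One can construct in polynomial time a non-degenerate instance that is feasible and bounded below, has $D\le(G+1)(\lambda q+\sum_g\omega_g+1)$, and has the following property. From any local optimum, a stable integer vector can be computed in polynomial time.
\end{lemma}

\begin{proof}
Subject to~\eqref{eq:gates} and $z_j\ge x_0$, minimize
\[
(G+1)\Bigl(\lambda\sum_jz_j-\sum_g\omega_gg\Bigr)-\sum_{\text{gates }g}g+\kappa x_0,
\]
where $\kappa$ makes the coefficients sum to zero. Each row of $C$ has a single finite entry, equal to $0$. Suppose that there are $n$ variables and that $A^\pm$ have $r'$ finite entries in total. Put $\Pi:=2^{r'}$ and $K:=(n+1)\Pi$, and replace the $\ell$th finite entry $a$ of $A^\pm$ by $Ka+2^{\ell-1}$.

Two distinct assignments of finite weight in a square submatrix of $Q$ agree on the rows of $C$. So they use different sets of entries of $A^\pm$, and their weights differ modulo $K$. Thus the instance is non-degenerate. It is feasible because the circuit is acyclic. Up to the scaling by $K$, the perturbation changes each gate by a bounded amount, and every gate is at most $\sum_jz_j$ plus a constant for $z\ge0$. By~\eqref{eq:coercive}, the instance is therefore bounded below.

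Let $\tilde x$ be a local optimum. The gate variables are finite because they occur in the denominator, and the constraints then make all entries finite. We normalize $\tilde x_0=0$. Each gate variable equals its perturbed upper bound. In the constraint of each max gate, keep only one argument that attains the maximum. This defines an ordinary polyhedron inside $S$ that contains $\tilde x$, so $\tilde x$ minimizes the linear objective function on it.

Linear programming duality gives nonnegative multipliers on the tight inequalities. Divided by $G+1$, they form a flow in which each gate emits $1/(G+1)$ and each source emits a further $\omega_g$. Each $z_j$ absorbs at most $\lambda$, with equality unless its lower bound is tight. We decompose this flow into paths.

It remains to remove the perturbation. For each $j$, exactly one $\tau\in\{0,\Pi,\dots,n\Pi\}$ is such that the interval $(\tilde x_j+\tau,\tilde x_j+\tau+\Pi]$ contains a multiple of $K$. Choose a $\tau$ for which this happens for no $j$, and put $x_j:=\lfloor(\tilde x_j+\tau)/K\rfloor$. The monotone map $\alpha\mapsto\lfloor(\alpha+\tau)/K\rfloor$ sends each perturbed term $Ka+2^{\ell-1}+\tilde x_j$ to $a+x_j$, and it preserves equalities and weak inequalities. Hence $x_0=0$, the inputs of $x$ are nonnegative, and its gate variables have their true values. Moreover, every inequality with a positive multiplier is tight at $x$. So the same flow proves stability.
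\end{proof}

\subsection{PLS-completeness}

\begin{theorem}\label{thm:pls}
Solving non-degenerate instances is PLS-complete, even if $D$ is bounded by a polynomial in $r$.
\end{theorem}

\begin{proof}
A feasible point can be found in polynomial time by Proposition~\ref{prop:lattice}, and it is turned into a spanning tree solution as in~\cite[Proposition~4.3]{Nishida}. The pivot of Section 5.1 then gives membership. For hardness, we build a circuit whose stable integer vectors solve a given instance of \textsc{Iter}.

The circuit has $b$ registers on decreasing scales. A register is either empty or holds a word of $P$ whose prefix is prescribed by the earlier registers. If the successor of the last stored word belongs to $P$, it is pushed into an empty register, and this destroys stability.

\medskip\noindent\emph{Inputs.}
Call the elements of $[b]\times\{0,1\}$ \emph{slots}, and encode a word $w$ by the set $I(w):=\{(j,w_j):j\in[b]\}$. Register $i\in[b]$ has an input $z_{i,k}$ and a partner $\bar z_{i,k}$ for each slot $k$. Put
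\[
N:=70b^4+1,\quad\rho:=2N+2,\quad\lambda:=(2b+2)N,\quad H_i:=4\rho^{2(b-i+1)},\quad\bar H_i:=H_i/\rho.
\]
The \emph{height} of $z_{i,k}$ is $H_i$, and that of $\bar z_{i,k}$ is $\bar H_i$. An input $\zeta$ of height $H$ has \emph{unit} $u:=H/\rho\ge4$ and \emph{readings}
\[
\zeta^{(t)}:=\zeta-2tu,\qquad t\in[N].
\]
It is \emph{low} if $\zeta\le2$ and \emph{high} if $\zeta\ge H-1$. All readings of a low input are negative, and all readings of a high input exceed $u$. Whatever the value of $\zeta$, at most one reading lies in $[0,u]$.

\medskip\noindent\emph{Logic.}
The \emph{state} records which $z_{i,k}$ are high. Put $e_i:=1$ if some $z_{i,k}$ is high, and $e_i:=0$ otherwise. A word is \emph{admissible for $i$} if it lies in $P$ and begins with $e_1\cdots e_{i-1}1$. If the high slots of the last register with $e_i=1$ form a set $I(v)$, we call $v$ the \emph{current word}. In all other cases the current word is $v=0$. If $\sigma(v)\in P$ and $\sigma(v)>e=e_1\cdots e_b$, let $i$ be the first position at which $\sigma(v)$ and $e$ differ. The pairs $(i,k)$ with $k\in I(\sigma(v))$ are then \emph{requested}. No other pair is requested.

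These predicates are computable from the state in polynomial time. With the partners serving as negations, we obtain the following monotone circuits of polynomial size.
\begin{itemize}
\item $\Theta_{i,k}$ and $\bar\Theta_{i,k}$ decide whether $(i,k)$ is requested and not requested, respectively.
\item $\Phi_i$ takes as arguments a set of slots and the state of the registers before $i$. It accepts $I(w)$ if and only if $w$ is admissible for $i$. It also requires one of $(j,0)$ and $(j,1)$ for every $j$, so an accepted set of size at most $b$ has the form $I(w)$.
\end{itemize}
Write $[\alpha]_h:=\min(h,\max(0,\alpha))$. For a monotone circuit $\Phi$, define $[\Phi]_h$ by interpreting and, or, false and true as $\min$, $\max$, $0$ and $h$, and clipping the output. For $0<\gamma\le h$, we have $[\Phi]_h\ge\gamma$ if and only if $\Phi$ accepts the set of arguments that are at least $\gamma$.

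\medskip\noindent\emph{Sources.}
For every $i$, every slot $k$ and every $t\in[N]$, we create the following sources; the first kind does not depend on $k$. A superscript $(t)$ on a circuit means that its state arguments are the $t$th readings. The slot arguments of $\Phi_i$ are the inputs $z_{i,k}$ themselves.
\[
\begin{array}{lll}
\text{kind}&\text{value}&\text{weight}\\[2pt]\hline
\text{store}&[\Phi_i^{(t)}]_{H_i}&2b+1\\[2pt]
\text{negation}&[\max(\bar z_{i,k}+1,\ z_{i,k}^{(t)})]_{\bar H_i}&2b+3\\[2pt]
\text{push}&\min(z_{i,k},\ [\Theta_{i,k}^{(t)}]_1)&2b+3\\[2pt]
\text{guard}&\max(z_{i,k},\ [\bar\Theta_{i,k}^{(t)}]_2)&2b
\end{array}
\]
Only the guards are unbounded, and $2bN<\lambda$, so~\eqref{eq:coercive} holds. The circuit and its weights are polynomially bounded in size. Lemma~\ref{lem:flow} thus gives a non-degenerate instance with polynomially bounded $D$. Fix a stable integer vector and its flow.

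Every reading occurs inside a clipping whose upper bound is at most the unit of the input being read. By (F2), flow from a source can therefore pass through a reading only if that reading lies in $[0,u]$. For each input, this happens for at most one $t$, and it never happens for a low or high input. The sources with a given $t$ have total weight at most $(b+6b^2)(2b+3)\le35b^3$. Call the stray flow and the flow through readings \emph{noise}. Then any $2b$ inputs together absorb less than $70b^4+1=N$ of noise.

\medskip\noindent\emph{Step 1: the registers are consistent.}
We prove the following by induction on $i$: one of $z_{i,k}$ and $\bar z_{i,k}$ is low and the other is high, and the high slots of register $i$ form either the empty set or $I(w)$ for a word $w$ admissible for $i$.

By induction, the readings in the stores of register $i$ lie outside $[0,H_i]$ and represent the state correctly. So these $N$ stores have a common value $\gamma$. Suppose that $Z:=\{k:z_{i,k}>2\}$ is nonempty. For $k\in Z$, the input $z_{i,k}$ absorbs $\lambda$. Its guards send it exactly $2bN$ and its pushes send it nothing, so the stores and the noise supply exactly $2N$. As the noise is less than $N$, some store sends flow to $z_{i,k}$, and hence $z_{i,k}=\gamma$.

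Summing over $Z$ gives $2N|Z|<(2b+1)N+N$, so $|Z|\le b$. The circuit $\Phi_i$ accepts $Z$, because $Z$ is the set of slots with value at least $\gamma$. Thus $Z=I(w)$ for an admissible $w$. If $\gamma<H_i$, the stores send no flow to constants, so all of their flow $(2b+1)N$ goes to $Z$. This exceeds $2N|Z|$, which is impossible. Hence $\gamma=H_i$, and every $z_{i,k}$ is low or high.

If $z_{i,k}$ is high, the inner maximum of each of its negations exceeds $\bar H_i$ and receives no flow from that source. Then $\bar z_{i,k}$ absorbs only noise, so $\bar z_{i,k}=0$ by (F3). If $z_{i,k}$ is low and $\bar z_{i,k}<\bar H_i-1$, the negations send $(2b+3)N>\lambda$ to $\bar z_{i,k}$, contrary to (F3). So $\bar z_{i,k}$ is high in this case. This completes the induction.

\medskip\noindent\emph{Step 2: the current word is a solution.}
By Step 1, all the monotone circuits see the correct state, and the noise consists of stray flow only. The current word $v$ satisfies $v\in P$ and $v\ge e$. Indeed, either $v=e=0$, or $v$ is admissible for the last $i$ with $e_i=1$.

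Suppose that $w:=\sigma(v)\in P$. Then $w>e$, and at the first position $i$ where they differ, $w_i=1$ and $e_i=0$. So $w$ is admissible for $i$, every $z_{i,k}$ lies in $\{0,1,2\}$, and $(i,k)$ is requested exactly when $k\in I(w)$.

Let $k\in I(w)$. The pushes equal $\min(z_{i,k},1)$, and they would send more than $\lambda$ to $z_{i,k}$ if it were $0$. Hence $z_{i,k}\ge1$, and the guards, which equal $\max(z_{i,k},0)$, send it $2bN$.

Let $k\notin I(w)$. The pushes equal $0$ and the guards equal $2$. If $z_{i,k}=1$, it would absorb less than $(2b+1)N+1\le\lambda$, contrary to (F3). Hence $z_{i,k}\in\{0,2\}$.

Since $\Phi_i$ accepts $I(w)$ and rejects the empty set, the stores of register $i$ have value $\gamma\in\{1,2\}$. Their entire flow $(2b+1)N$ goes to $Z:=\{k:z_{i,k}=\gamma\}$, which absorbs exactly $\lambda|Z|$.
\begin{itemize}
\item If $\gamma=1$, then $Z\subset I(w)$. So $Z$ absorbs at least $2bN|Z|+(2b+1)N$, which exceeds $\lambda|Z|$.
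\item If $\gamma=2$, the pushes send nothing to $Z$. By (F2), each guard sends it either $2b$ or $0$. As $(2b+1)N$ is odd, $Z$ absorbs an odd integer plus stray flow in $[0,1)$. But $\lambda|Z|$ is even.
\end{itemize}
Both cases are contradictory. Therefore $\sigma(v)\notin P$, and $v$ solves \textsc{Iter}.
\end{proof}

\section{Conclusions}

For bounded degree, a local optimum of a TLFacP can be found in strongly polynomial time without any genericity assumption. For a bounded number of factors, the time is polynomial in the degree and the input length. When the number of factors is unbounded, degenerate instances are NP-hard and non-degenerate ones are PLS-complete; for the latter we have improved the pseudo-polynomial bound.

Two questions remain. The first is whether the problem is fixed-parameter tractable in $D$. The second is whether non-degenerate instances can be solved in time polynomial in $r$, $M$ and $\log D$.

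\end{document}
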